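# A SHORT PROOF OF THE MOUSSAOUI–SEEGER FORMULA FOR SECOND-ORDER SUBGRADIENTS OF CONVEX INTEGRAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I_f$ be a convex integral functional on $L^p_E$, where $1\le p<+\infty$, the measure is finite and complete, and $E$ is a separable reflexive Banach space. Assuming that the integrand has second derivatives in the sense of Mosco along $(\bar x,\bar y)$, Moussaoui and Seeger computed the second derivatives of $I_f$ and $I_{f^*}$ and the second-order subdifferential $\partial^2I_f(\bar x,\bar y)$. This note proves these formulas in full generality, without quoting any theorem on the convergence, conjugation or subdifferentiation of integral functionals. The proof shows that the closure in the formula for $\partial^2 I_f(\bar x,\bar y)$ can be taken in norm, even for $p=1$. Their characterization of second-order subdifferentials in reflexive spaces, as limits of rescaled $\varepsilon$-subdifferentials, also receives a short proof.

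*2020 Mathematics Subject Classification.* Primary 49J52, 28B20.

*Key words and phrases.* Normal integrand, second-order subgradient, Mosco limit, sublevel set.

## 1. INTRODUCTION

Since the work of Rockafellar [Ro2], many operations of convex analysis have been shown to pass under the integral sign in
$$I_f(x):=\int_S f(s,x(s))\,\mu(ds).$$
For Mosco limits, this is due to Joly and de Thélin [JT] in finite dimension and to Salvadori [Sa] in separable reflexive spaces. Giner [Gi] obtained lower estimates for limits of nonconvex integral functionals by a duality method. Correa, Pérez-Aros and Santander [CPS] have given dual characterizations of $\Gamma$-convergence that apply to $L^1$.

The subject here is second-order differentiation. Do [Do] treated convex functionals on $L^p_{\mathbb R^d}$ with $1<p<+\infty$; see also Levy [Le] and Loewen and Zheng [LZ]. Moussaoui and Seeger [MS, Theorems 3.1 and 3.2] extended Do's theorem to $L^p_E$, with $E$ separable reflexive and $p=1$ allowed, and computed $\partial^2I_f(\bar x,\bar y)$. They obtain the second derivative from Salvadori's theorem. They then write its square root as a supremum of sublinear integral functionals, subdifferentiate each of them, form a closed convex hull, and show that the convexification can be omitted.

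We reach the same conclusions from two observations. First, second-order quotients are nonnegative and vanish at the origin. Hence the distance from a point $(h,a)$, $a\ge0$, to their epigraphs is at most $\|h\|$. With this bound, dominated convergence supplies the approximating sequences for every exponent, for the quotients and their conjugates alike. Second, once $\partial^2I_f(\bar x,\bar y)$ is regarded as a sublevel set of the dual second derivative, the weight appearing in the Moussaoui–Seeger formula can be written down explicitly.

The surrounding framework is classical. Deducing a lower bound from approximating sequences for the conjugates is a standard device [Mo, At], used for integral functionals in [Gi]. The convergence assertions of Lemma 3.1 are a special case of Salvadori's theorem, so only the brevity of their proof is at issue. The sublevel description is implicit in [MS, Corollary 3.2], but is not used there to derive the formula. Our account of [JT] and [Sa] relies on [MS] and [Gi].

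Section 2 contains the facts needed about general convex functions. It ends with a short proof of [MS, Theorem 2.1], on which the later sections do not depend. Section 3 proves the main results, and Section 4 gives an application. The appendix proves the case of Mosco's duality theorem that we use. Beyond basic functional analysis and integration theory, we quote only the two textbook facts (S) and (U) stated in Section 3.

## 2. SECOND-ORDER SUBGRADIENTS AS A SUBLEVEL SET

In this section $X$ is a reflexive Banach space with dual $X^*$. Let $\Gamma_+(X)$ be the class of convex lower-semicontinuous functions $g:X\to[0,+\infty]$ with $g(0)=0$. For such a function, the conjugate
$$g^*(v):=\sup_{h\in X}\{\langle v,h\rangle-g(h)\}$$
belongs to $\Gamma_+(X^*)$, and $g^{**}=g$.

**Definition 2.1.** A sequence $\{g_n\}$ *Mosco converges* to $g$ if, for each $h$,
$$g(h)\le\liminf g_n(h_n)\quad\text{whenever } h_n\to h\text{ weakly},\tag{M1}$$
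$$g(h)\ge\limsup g_n(h_n)\quad\text{for some } h_n\to h\text{ strongly}.\tag{M2}$$
A sequence as in (M2) is called a *recovery sequence*. A family indexed by $t>0$ Mosco converges to $g$ if it does so along every sequence $t_n\to0^+$.

Condition (M1) passes to subsequences, as one sees by filling the gaps with $h$. Condition (M2) is trivial when $g(h)=+\infty$. When $g(h)$ is finite, it is equivalent to
$$\inf_{u\in X}\big\{\|u-h\|+[g_n(u)-g(h)]^+\big\}\longrightarrow0.\tag{2.1}$$

Suppose that functions $g_n\in\Gamma_+(X)$ Mosco converge to $g$. With $B$ ranging over any base of the topology consisting of open balls, one has the usual formula
$$g(h)=\sup_{B\ni h}\ \liminf_n\ \inf_B g_n.\tag{2.2}$$
Indeed, "$\ge$" holds because a recovery sequence eventually lies in $B$. Conversely, if the right-hand side is less than $c$, there are $n_1<n_2<\cdots$ and $u_j\to h$ with $g_{n_j}(u_j)<c$, so $g(h)\le c$. By (2.2), $g$ is nonnegative, lower-semicontinuous and zero at the origin. Applying (M1) to convex combinations of recovery sequences shows that $g$ is convex. Thus $g\in\Gamma_+(X)$.

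The next two lemmas are known. The second is a form of [Ro1, Corollary 15.3.2] and [MS, Lemma A]. Both hold, with the proofs given, for any two paired spaces in which $\langle v_n,h_n\rangle\to\langle v,h\rangle$ whenever one sequence converges weakly and the other strongly.

**Lemma 2.1.** *If $\{g_n\}$ and $g$ satisfy* (M2), *then $\{g_n^*\}$ and $g^*$ satisfy* (M1).

*Proof.* Let $v_n\to v$ weakly, and let $\{h_n\}$ be a recovery sequence for $h$. Then
$$\liminf g_n^*(v_n)\ge\liminf\{\langle v_n,h_n\rangle-g_n(h_n)\}\ge\langle v,h\rangle-g(h).$$
Take the supremum over $h$. $\square$

**Lemma 2.2.** *Let $g\ge0$ satisfy $g(rh)=r^2g(h)$ for all $r>0$ and all $h$. Then*
$$\langle z,h\rangle\le[2g(h)]^{1/2}\ \text{ for all }h\quad\Longleftrightarrow\quad 2g^*(z)\le1.$$

*Proof.* Since $(2a)^{1/2}=\inf_{r>0}\{ra+\frac1{2r}\}$ for $a\in[0,+\infty]$, the left-hand side says that $\langle z,rh\rangle-g(rh)\le\frac12$ for all $r>0$ and all $h$. $\square$

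Now let $F:X\to\mathbb R\cup\{+\infty\}$ be convex, lower-semicontinuous and finite at $\bar x$, and let $\bar y\in\partial F(\bar x)$. Put
$$\delta_t^2F(\bar x,\bar y;h):=2t^{-2}\big[F(\bar x+th)-F(\bar x)-t\langle\bar y,h\rangle\big],\qquad \varphi_t:=\tfrac12\delta_t^2F(\bar x,\bar y;\cdot).$$
Then $\varphi_t\in\Gamma_+(X)$. The substitution $x=\bar x+th$ and the equality $F(\bar x)+F^*(\bar y)=\langle\bar y,\bar x\rangle$ give the familiar identity (cf. [Ro3], [Do])
$$\varphi_t^*(v)=t^{-2}\big[F^*(\bar y+tv)+F(\bar x)-\langle\bar y+tv,\bar x\rangle\big]=\tfrac12\delta_t^2F^*(\bar y,\bar x;v).\tag{2.3}$$

**Definition 2.2** ([MS])**.** The Mosco limit of $\delta_t^2F(\bar x,\bar y;\cdot)$ as $t\to0^+$, when it exists, is denoted by $F''(\bar x,\bar y;\cdot)$. The *second-order subdifferential* is then
$$\partial^2F(\bar x,\bar y):=\{z\in X^*:\langle z,h\rangle\le[F''(\bar x,\bar y;h)]^{1/2}\text{ for all }h\in X\}.$$

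**Proposition 2.1** (cf. [Do, Theorem 2.5], [MS, Proposition 2.3])**.** *If either of $F''(\bar x,\bar y;\cdot)$ and $(F^*)''(\bar y,\bar x;\cdot)$ exists, so does the other. Their halves are then mutually conjugate, and*
$$r\,\partial^2F(\bar x,\bar y)=\{z\in X^*:(F^*)''(\bar y,\bar x;z)\le r^2\}\quad\text{for all }r>0.\tag{2.4}$$

*Proof.* Existence and conjugacy follow from (2.3) and Lemma A of the appendix, applied in $X$ or in $X^*$. Since $\varphi_t(rh)=r^2\varphi_{rt}(h)$, the limit $\varphi$ of $\varphi_t$ is positively homogeneous of degree two, and hence so is $\varphi^*$. Lemma 2.2 gives (2.4) for $r=1$, and homogeneity gives it for all $r>0$. $\square$

This is all that Section 3 requires. We close the section with [MS, Theorem 2.1], which concerns the sets
$$C_t:=t^{-1}\big[\partial_{t^2/2}F(\bar x)-\bar y\big],\qquad \partial_\varepsilon F(\bar x):=\{y:F^*(y)+F(\bar x)-\langle y,\bar x\rangle\le\varepsilon\}.$$
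The family $\{C_t\}$ *Mosco converges* to $C$ if two conditions hold for each $t_n\to0^+$: every weak limit of points chosen from a subsequence of $\{C_{t_n}\}$ lies in $C$, and every point of $C$ is a strong limit of points $v_n$ with $v_n\in C_{t_n}$ for large $n$.

**Theorem 2.1.** *For $X,F,\bar x,\bar y$ as above, $F''(\bar x,\bar y;\cdot)$ exists if and only if $\{C_t\}$ Mosco converges. The limit is then $\partial^2F(\bar x,\bar y)$.*

*Proof.* Put $\psi_t:=2\varphi_t^*$. As noted in [Se] and [MS], identity (2.3) gives
$$\{\psi_t\le r^2\}=rC_{rt}\quad\text{for all }r,t>0.\tag{2.5}$$
Fix a sequence $t_n\to0^+$.

Suppose $F''(\bar x,\bar y;\cdot)$ exists. By Proposition 2.1, $\psi_t$ has a Mosco limit $\psi$, and $\partial^2F(\bar x,\bar y)=\{\psi\le1\}$. By (M1), this set contains all weak subsequential limits of points of $C_{t_n}=\{\psi_{t_n}\le1\}$. If $\psi(v)\le1$, take a recovery sequence $v_n\to v$ and put $c_n:=\max\{1,\psi_{t_n}(v_n)\}$. Then $c_n\to1$. By convexity, $v_n/c_n\in C_{t_n}$ for large $n$, and these points converge to $v$.

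Conversely, suppose $C_t$ Mosco converges to $C$, and define
$$\psi(v):=\inf\{r^2:r>0,\ v\in rC\}.$$
By (2.5), the sets $\{\psi_{t_n}\le r^2\}$ converge to $rC$ for each $r>0$. If $v_n\to v$ weakly and $\liminf\psi_{t_n}(v_n)<r^2$, then $v\in rC$, so $\psi(v)\le r^2$. This is (M1). If $v\in rC$, there are $v_n\to v$ with $\psi_{t_n}(v_n)\le r^2$ for large $n$. The infimum in (2.1), written for $\psi_{t_n}$ and $\psi$ at $v$, therefore has upper limit at most $r^2-\psi(v)$. This bound can be made arbitrarily small, which gives (M2). Thus $(F^*)''(\bar y,\bar x;\cdot)=\psi$ exists, and Proposition 2.1 applies. $\square$

## 3. CONVEX INTEGRAL FUNCTIONALS

Let $(S,\mathcal A,\mu)$ be a complete measure space with $0<\mu(S)<+\infty$. Let $E$ be a separable reflexive Banach space, so that $E^*$ is one too. Fix $1\le p<+\infty$ and its conjugate exponent $q$. The dual of $L^p_E$ is $L^q_{E^*}$, under the pairing $\langle v,h\rangle=\int_S\langle v(s),h(s)\rangle\,\mu(ds)$.

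Conjugates and Definitions 2.1 and 2.2 refer to this pairing. As in [MS], on $L^\infty_{E^*}$ "weak" means weak\*, and "strong" refers to the Mackey topology, that of uniform convergence on the weakly compact subsets of $L^1_E$. A weakly convergent sequence together with its limit is weakly compact and norm bounded. Hence Lemmas 2.1 and 2.2 apply to this pair of spaces, in either order.

We use two standard facts, in which $Z$ is a separable Banach space.

**(S)** *Measurable projection and selection* [CV, Theorems III.22 and III.23]. If $k:S\times Z\to[-\infty,+\infty]$ is $\mathcal A\otimes\mathcal B(Z)$-measurable, then $m(s):=\inf_Z k(s,\cdot)$ is measurable. For each measurable function $a$ with $a>m$ everywhere, there is a measurable $u:S\to Z$ with $k(s,u(s))<a(s)$ for all $s$.

**(U)** Weakly compact subsets of $L^1_Z$ are uniformly integrable [DU, Section IV.2].

Fact (U) extends dominated convergence to $L^\infty_{E^*}$: *a uniformly bounded sequence that tends to $0$ almost everywhere tends to $0$ strongly.* Indeed, if $\|v_n(s)\|\le c$, then
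$$|\langle v_n,h\rangle|\le R\int_S\|v_n\|\,d\mu+c\int_{\{\|h\|>R\}}\|h\|\,d\mu .$$
Take the supremum over $h$ in a weakly compact set, let $n\to\infty$, and then let $R\to\infty$.

A *normal convex integrand* is an $\mathcal A\otimes\mathcal B(E)$-measurable function $g:S\times E\to\mathbb R\cup\{+\infty\}$ whose sections $g(s,\cdot)$ are proper, convex and lower-semicontinuous. We call it *centered* if all its sections lie in $\Gamma_+(E)$. Both properties pass to the conjugate in the second variable. Only measurability needs checking, and it follows from (S) and the formula
$$g^*(s,v)=\sup_B\Big\{\inf_B\langle v,\cdot\rangle-\inf_Bg(s,\cdot)\Big\},$$
where $B$ ranges over a countable base of open balls. To verify this formula, note that each term is at most $g^*(s,v)$, while balls shrinking to a point $u$ show that the supremum is at least $\langle v,u\rangle-g(s,u)$.

**Lemma 3.1.** *Let $g_n$ be centered integrands such that $g_n(s,\cdot)$ Mosco converges to $g(s,\cdot)$ for every $s$. Then $g$ is a centered integrand, and $I_g$ and $I_{g^*}$ are mutually conjugate. Moreover, $I_{g_n}$ Mosco converges to $I_g$ on $L^p_E$, and $I_{g_n^*}$ Mosco converges to $I_{g^*}$ on $L^q_{E^*}$.*

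*Proof.* The sections of $g$ lie in $\Gamma_+(E)$. Joint measurability follows from (S) and (2.2), used with a countable base.

*Step 1: recovery sequences.* Let $h\in L^p_E$ with $I_g(h)<+\infty$. After setting $h=0$ on a null set, we may assume that $g(s,h(s))$ is finite for all $s$. Put
$$d_n(s):=\inf_{u\in E}\big\{\|u-h(s)\|+[g_n(s,u)-g(s,h(s))]^+\big\}.$$
By (2.1), $d_n(s)\to0$. The choice $u=0$ gives
$$0\le d_n(s)\le\|h(s)\|.\tag{3.1}$$
By (S), $d_n$ is measurable, and there is a measurable $h_n$ attaining the infimum to within $1/n$. Thus
$$\|h_n(s)-h(s)\|\le d_n(s)+\tfrac1n,\qquad I_{g_n}(h_n)\le I_g(h)+\int_S\big(d_n+\tfrac1n\big)\,d\mu .$$
By (3.1) and dominated convergence, $\{h_n\}$ is a recovery sequence.

By Lemma A, $g_n^*(s,\cdot)$ Mosco converges to $g^*(s,\cdot)$. The same argument therefore gives (M2) for $I_{g_n^*}$ and $I_{g^*}$ on $L^q_{E^*}$, including the case $q=\infty$.

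*Step 2: conjugacy.* This is Rockafellar's theorem [Ro2], whose proof is brief for centered integrands. Let $v\in L^q_{E^*}$. Fenchel's inequality gives $(I_g)^*(v)\le I_{g^*}(v)$. For each integer $j\ge1$, (S) provides a measurable $u$ with
$$\langle v(s),u(s)\rangle-g(s,u(s))>b_j(s):=\min\{g^*(s,v(s)),j\}-\tfrac1j .$$
Replacing $u$ by $0$ where $\|u\|>R$ gives an element of $L^p_E$, whence
$$(I_g)^*(v)\ge\int_{\{\|u\|\le R\}}b_j\,d\mu .$$
Let $R\to\infty$ and then $j\to\infty$ to obtain $(I_g)^*=I_{g^*}$. Exchanging the two spaces gives $(I_{g^*})^*=I_g$. The same identities hold for each $g_n$.

By these identities and Lemma 2.1, the two conditions (M2) of Step 1 imply the two conditions (M1). $\square$

We now come to the main results, numbered as in [MS]. Derivatives and subdifferentials of an integrand are taken in its second variable.

**Theorem 3.1.** *Let $(S,\mathcal A,\mu)$, $E$, $p$, $q$ be as above, and let $f$ be a normal convex integrand. Let $\bar x\in L^p_E$ be such that $f(\cdot,\bar x(\cdot))$ is integrable, and let $\bar y\in L^q_{E^*}$. Suppose that, for every $s$, one has $\bar y(s)\in\partial f(s,\bar x(s))$ and the Mosco limit $f''(s,\bar x(s),\bar y(s);\cdot)$ exists. Then the Mosco limits $I_f''(\bar x,\bar y;\cdot)$ and $I_{f^*}''(\bar y,\bar x;\cdot)$ exist, their halves are mutually conjugate, and*
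$$I_f''(\bar x,\bar y;h)=\int_Sf''(s,\bar x(s),\bar y(s);h(s))\,\mu(ds)\qquad(h\in L^p_E),\tag{3.2}$$
$$I_{f^*}''(\bar y,\bar x;v)=\int_S(f^*)''(s,\bar y(s),\bar x(s);v(s))\,\mu(ds)\qquad(v\in L^q_{E^*}).\tag{3.3}$$

*Proof.* The function $f^*(s,\bar y(s))=\langle\bar y(s),\bar x(s)\rangle-f(s,\bar x(s))$ is integrable. Fenchel's inequality then gives integrable minorants for $f(\cdot,x(\cdot))$ and $f^*(\cdot,y(\cdot))$, for all $x\in L^p_E$ and $y\in L^q_{E^*}$. So $I_f$ and $I_{f^*}$ are well defined and proper. In particular, the properness assumptions made in [MS] hold automatically.

The integrand $\varphi_t(s,\cdot):=\frac12\delta_t^2f(s,\bar x(s),\bar y(s);\cdot)$ is centered. Integrating its definition and identity (2.3) gives
$$\tfrac12\delta_t^2I_f(\bar x,\bar y;\cdot)=I_{\varphi_t},\qquad\tfrac12\delta_t^2I_{f^*}(\bar y,\bar x;\cdot)=I_{\varphi_t^*}.$$
For any $t_n\to0^+$, apply Lemma 3.1 to $g_n=\varphi_{t_n}$. The limit integrand is $\frac12f''(s,\bar x(s),\bar y(s);\cdot)$, and by Proposition 2.1 its conjugate is $\frac12(f^*)''(s,\bar y(s),\bar x(s);\cdot)$. $\square$

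To state the formula for $\partial^2I_f(\bar x,\bar y)$, write $A_s:=\partial^2f(s,\bar x(s),\bar y(s))$. Let $\Lambda$ be the set of measurable $\lambda:S\to[0,+\infty[$ with $\int_S\lambda^2\,d\mu=1$, and put
$$U:=\bigcup_{\lambda\in\Lambda}\{z\in L^q_{E^*}:z(s)\in\lambda(s)A_s\text{ for a.e. }s\}.$$
For $z\in L^q_{E^*}$, set
$$\rho_z(s):=(f^*)''(s,\bar y(s),\bar x(s);z(s)),\qquad J(z):=\int_S\rho_z\,d\mu .$$

**Theorem 3.2.** *With the hypotheses of Theorem 3.1,*
$$\partial^2I_f(\bar x,\bar y)=\{z\in L^q_{E^*}:J(z)\le1\}=\operatorname{cl}U.\tag{3.4}$$
*The closure may be taken in any topology between $\sigma(L^q_{E^*},L^p_E)$ and the norm topology.*

*Proof.* By Theorem 3.1, the function $\frac12I_f''(\bar x,\bar y;\cdot)$ is positively homogeneous of degree two and has conjugate $\frac12J$. Lemma 2.2 gives the first equality. Next we show that
$$\{J<1\}\subset U\subset\{J\le1\}.\tag{3.5}$$

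Suppose $z(s)\in\lambda(s)A_s$ a.e., with $\lambda\in\Lambda$. Then $\rho_z\le\lambda^2$ a.e.: this follows from (2.4) where $\lambda>0$, and from $z(s)=0$ where $\lambda=0$. Hence $J(z)\le1$.

Suppose $J(z)<1$. Define
$$\lambda(s):=\Big[\rho_z(s)+\frac{1-J(z)}{\mu(S)}\Big]^{1/2},\tag{3.6}$$
with $\lambda:=1$ on the null set where $\rho_z=+\infty$. Then $\lambda\in\Lambda$, $\lambda>0$, and $\rho_z\le\lambda^2$ a.e. By (2.4), $z\in U$. This proves (3.5).

If $J(z)\le1$ and $0<\theta<1$, then $J(\theta z)=\theta^2J(z)<1$. So $\theta z\in U$, and $\theta z\to z$ in norm as $\theta\to1$. Finally, $\partial^2I_f(\bar x,\bar y)$ is $\sigma(L^q_{E^*},L^p_E)$-closed, being defined as an intersection of closed half-spaces. The second equality follows. $\square$

## 4. AN APPLICATION

The explicit weight also gives a condition under which no closure is needed.

**Proposition 4.1.** *In addition to the hypotheses of Theorem 3.1, suppose that $A_s$ is bounded for almost every $s$. Then $\partial^2I_f(\bar x,\bar y)=U$.*

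*Proof.* By (3.4) and (3.5), only points with $J(z)=1$ need attention. Take $\lambda\in\Lambda$ equal to $\rho_z^{1/2}$ a.e. Outside a null set, (2.4) gives $z(s)\in\lambda(s)A_s$ where $\lambda(s)>0$. Where $\lambda(s)=0$, it gives $z(s)\in rA_s$ for all $r>0$, so $z(s)=0$ by boundedness. $\square$

For instance, take $p=2$, $\bar x=\bar y=0$ and $f(s,u)=\frac12\langle u,R_su\rangle$, where $\{R_s\}$ is a bounded measurable family of symmetric positive semidefinite matrices. Each $A_s$ is then a bounded ellipsoid. The closure in the ellipsoid formula of [MS, Proposition 4.2] can therefore be deleted.

**Example 4.1.** In general the closure is necessary. Let $S=\{1,2\}$ with counting measure, $E=\mathbb R$ and $\bar x=\bar y=0$. Let $f(1,u)=u^2/2$, and let $f(2,\cdot)$ equal $0$ at the origin and $+\infty$ elsewhere. Then $A_1=[-1,1]$, $A_2=\mathbb R$ and $J(z)=z(1)^2$. The point $z=(1,1)$ lies in $\partial^2I_f(0,0)$. It is not in $U$, because $\lambda(1)\ge1$ forces $\lambda(2)=0$.

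## 5. CONCLUSIONS

Theorems 2.1, 3.1 and 3.2 of [MS] have been proved under their original hypotheses. The savings are as follows.

(a) The appeal to Salvadori's theorem is replaced by a direct argument resting on (3.1). One construction serves both $L^p_E$ and $L^q_{E^*}$, including the pair $(L^1_E,L^\infty_{E^*})$.

(b) The weight (3.6) replaces the supremum representation, the calculus of support sets, subdifferentiation under the integral sign and the removal of a convex hull. It also shows that $U$ is norm dense in $\partial^2I_f(\bar x,\bar y)$ when $q=\infty$.

(c) Theorem 2.1 requires neither the general sublevel-set criterion [MS, Lemma 2.1], nor a separate analysis of the level zero, nor polar sets.

## APPENDIX

The following is the case of Mosco's theorem [Mo, Theorem 1] used above. For functions in $\Gamma_+(X)$, one separation argument suffices.

**Lemma A.** *Let $X$ be a reflexive Banach space. If $g_n\in\Gamma_+(X)$ Mosco converges to $g$, then $g_n^*$ Mosco converges to $g^*$.*

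*Proof.* Lemma 2.1 gives (M1). For (M2), fix $v$ with $g^*(v)<+\infty$ and $\varepsilon>0$. Put
$$c:=g^*(v)+\varepsilon>0,\qquad R:=c/\varepsilon,\qquad k_n:=\langle v,\cdot\rangle-g_n.$$
For all large $n$, one has $k_n\le c$ on the ball $\{\|u\|\le R\}$. Otherwise reflexivity would provide $n_1<n_2<\cdots$ and $u_j\to u$ weakly with $k_{n_j}(u_j)>c$. Condition (M1) for $\{g_n\}$ would then give $\langle v,u\rangle-g(u)\ge c>g^*(v)$, which is impossible.

Fix such an $n$. Since $k_n$ is concave and $k_n(0)=0$, for $\|u\|>R$ we have
$$k_n(u)\le\frac{\|u\|}{R}\,k_n\Big(\frac{Ru}{\|u\|}\Big)\le\varepsilon\|u\|.$$
So the concave function $k_n$ lies everywhere below the continuous convex function $c+\varepsilon\|\cdot\|$. By the Hahn–Banach theorem, there are $w\in X^*$ and $b\in\mathbb R$ with
$$k_n\le\langle w,\cdot\rangle+b\le c+\varepsilon\|\cdot\| .$$
The second inequality gives $\|w\|\le\varepsilon$ and $b\le c$. The first then gives $g_n^*(v-w)\le g^*(v)+\varepsilon$. Thus the infimum in (2.1), written for $g_n^*$ and $g^*$ at $v$, is at most $2\varepsilon$ for all large $n$. This proves (M2). $\square$
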